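# The Sharp Angle between Pseudomonotone and Monotone Mappings and the Cuts of the Hybrid Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the directions of a pseudomonotone mapping on a convex subset of a real Hilbert space can be followed by a monotone mapping, on finite sets where neither mapping vanishes. The worst-case angle is $0$ in dimension one and $\pi/2$ in every dimension at least three. In dimension two it is $\pi/2-\beta_0\approx 78.94^\circ$, where $2\sin\beta_0=\exp(-(3\pi/2+\beta_0)\tan\beta_0)$. The values are the same for smooth Lipschitz continuous mappings. Hence, already in the plane, a pseudomonotone mapping need not be a pointwise limit of positively rescaled monotone mappings. As an application, we give a smooth problem in $\mathbb R^3$ on which the cuts of Anh's hybrid extragradient method cannot be matched, uniformly within an acute angle, by the Nakajo–Takahashi cuts of any nonexpansive mapping with the same solution set.

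2020 Mathematics Subject Classification: 47H05, 47J20, 65K15, 90C33

Keywords and phrases: Pseudomonotone mapping, monotone mapping, equilibrium problems, hybrid method, extragradient method, logarithmic spiral.

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. Given $f:C\times C\to\mathbb R$, the equilibrium problem reads

$$\text{Find } x^*\in C \text{ with } f(x^*,y)\ge0\quad\forall y\in C, \qquad EP(f,C)$$

and $\mathrm{Sol}(f,C)$ stands for its solution set. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality for a mapping $F:C\to H$.

To compute a fixed point of a nonexpansive mapping $S:C\to C$, Nakajo and Takahashi [13] used the scheme

$$\begin{cases} z^n=\alpha_nx^n+(1-\alpha_n)S(x^n),\\ P_n=\{z\in C:\ \|z^n-z\|\le\|x^n-z\|\},\\ Q_n=\{z\in C:\ \langle x^n-z,x^0-x^n\rangle\ge0\},\\ x^{n+1}=\Pr_{P_n\cap Q_n}(x^0),\end{cases}\tag{1.1}$$

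where $0\le\alpha_n\le c<1$ and $\Pr$ is the metric projection. For a pseudomonotone, Lipschitz-type continuous bifunction $f$ and a nonexpansive mapping $T$, Anh [2] replaced the first line by

$$\begin{cases} y^n=\operatorname{argmin}\{\frac12\|y-x^n\|^2+\lambda_nf(x^n,y):\ y\in C\},\\ t^n=\operatorname{argmin}\{\frac12\|t-x^n\|^2+\lambda_nf(y^n,t):\ t\in C\},\\ z^n=\alpha_nx^n+(1-\alpha_n)T(t^n).\end{cases}\tag{1.2}$$

Both applications in [2] concern monotone problems, and the second recovers the theorem of [13] by taking $f=0$.

We ask whether this reduction can be run backwards, at least approximately. Both schemes use their mappings only to produce the cuts $P_n$. Take $C=H$, $T=I$ and $f(x,y)=\langle F(x),y-x\rangle$. The cut made at $x$ has outer normal $x-S(x)$ in (1.1), and $I-S$ is monotone. In (1.2) the outer normal is $F(x-\lambda F(x))$, which points nearly along $F(x)$ for small $\lambda$. The question therefore becomes:

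*How closely can the directions of a pseudomonotone mapping be followed by a monotone mapping?*

Earlier work suggests the answer "arbitrarily closely". The usual examples of pseudomonotone mappings have the form $a(x)G(x)$ with $a>0$ and $G$ monotone. Bianchi, Hadjisavvas and Schaible [4] obtained this form for mappings on $\mathbb R^d$ such that both $F$ and $-F$ are pseudomonotone.

For gradients, there are classical obstructions to exact convexification [7, 10]; see [6] for the related integrability problem. These obstructions disappear under approximation, as Kannai [9] and Mas-Colell [12] showed for convex preferences. Likewise, Afriat's construction [1] rescales finitely many gradients of a pseudoconvex function into subgradients of one convex function. Beyond gradients, John [8] characterized the finite demand data that become monotone after rescaling. Finite data need not, however, extend to a pseudomonotone mapping on a convex set, and the convex domain is essential in our question.

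In this paper, we find the worst-case angle in every dimension (Theorem 3.1). The bound $\pi/2$ is elementary. In dimension at least three it cannot be improved, even for smooth mappings. In the plane it can be improved for all pseudomonotone mappings, without any continuity, and the best constant is determined by a logarithmic spiral. We know of no earlier quantitative result on this question. Section 4 draws the consequences for (1.1), (1.2) and equilibrium problems.

## 2. Preliminaries

We write $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors. When $\dim H=2$, we identify $H$ with $\mathbb C$.

**Definition 2.1.** *A mapping $F$ from a subset of $H$ to $H$ is called*

(1) *monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$ in its domain;*

(2) *pseudomonotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.*

*A bifunction $g$ is called monotone if $g(x,y)+g(y,x)\le0$ for all $x,y$.*

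If $F:H\to H$ is pseudomonotone, Lipschitz continuous and has a zero, then $f(x,y)=\langle F(x),y-x\rangle$ and $T=I$ satisfy Assumptions (i)–(iv) of [2].

**Definition 2.2.** *Let $F:C\to H$. For a nonempty finite set $X\subseteq C$ containing no zero of $F$, put*

$$\theta(F,X)=\inf\Big\{\max_{x\in X}\angle\big(F(x),G(x)\big):\ G:X\to H\setminus\{0\}\text{ is monotone}\Big\}.$$

*The angle $\theta(F)$ is the supremum of $\theta(F,X)$ over all such $X$, with $\theta(0)=0$.*

Multiplying $F$ by a positive function does not change $\theta(F)$. If $F$ is a pointwise limit of mappings $a_kG_k$, with positive functions $a_k$ and monotone $G_k$, then $\theta(F)=0$.

**Definition 2.3.** *Let $v_k$, $k\in\mathbb Z/N\mathbb Z$, be the vertices of a closed polygon in $C$, and give the edge $[v_k,v_{k+1}]$ a weight $\omega_k>0$. The force at $v_k$ is*

$$L_k=\omega_k(v_{k+1}-v_k)-\omega_{k-1}(v_k-v_{k-1}).$$

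*The weighted polygon is a $\beta$-cycle of $F$ if, for every $k$, the vectors $F(v_k)$ and $L_k$ are nonzero and $\angle(F(v_k),L_k)<\beta$.*

The function $2\sin\beta\,\exp((3\pi/2+\beta)\tan\beta)$ increases strictly on $[0,\pi/2)$, vanishes at $0$ and exceeds $1$ at $\pi/8$. Let $\beta_0\in(0,\pi/8)$ be the point where it equals $1$. Numerically, $\beta_0\approx0.19295$. Set

$$\theta_0=\frac\pi2-\beta_0,\qquad \mu=i-\tan\beta_0=\frac{ie^{i\beta_0}}{\cos\beta_0},\qquad t_*=\frac{3\pi}2+\beta_0 .$$

The definition of $\beta_0$ gives

$$e^{-t_*\tan\beta_0}\cos\beta_0=\sin2\beta_0,\qquad e^{\mu t_*}=-2i\sin\beta_0\,e^{i\beta_0}=1-e^{2i\beta_0}.\tag{2.1}$$

In particular, the tangent to the spiral $t\mapsto e^{\mu t}$ at $t=t_*$ passes through its starting point $1$.

We need four lemmas. The first is standard. The second is a peeling argument in the spirit of [1], and the third is the easy half of a linear programming alternative of the kind used in [8].

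**Lemma 2.1.** *Let $F:C\to H$ be pseudomonotone and let $Y\subseteq C$ be finite and nonempty. Then some $p\in\operatorname{conv}Y$ satisfies $\langle F(y),y-p\rangle\ge0$ for all $y\in Y$.*

*Proof.* The sets $M_y=\{z\in\operatorname{conv}Y:\langle F(y),y-z\rangle\ge0\}$ are closed. If $Z\subseteq Y$ and $z\in\operatorname{conv}Z$, then $\langle F(z),y-z\rangle\ge0$ for some $y\in Z$, and so $z\in M_y$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $M_y$ have a common point. ∎

**Lemma 2.2.** *Let $X$ be as in Definition 2.2 and let $\vartheta\ge0$. Suppose that for every $Y\subseteq X$ with at least two points there is a monotone $G_Y:H\to H$, not identically zero on $Y$, such that $\angle(F(y),G_Y(y))\le\vartheta$ whenever $y\in Y$ and $G_Y(y)\neq0$. Then $\theta(F,X)\le\vartheta$.*

*Proof.* For $Y=\{y\}$, let $G_Y$ be the constant $F(y)$. Put $Y_0=X$ and $Y_{n+1}=\{y\in Y_n:G_{Y_n}(y)=0\}$. These sets decrease strictly until some $Y_N$ is empty. For $\delta>0$, the mapping $G^\delta=\sum_{n<N}\delta^nG_{Y_n}$ is monotone. If $x\in Y_n\setminus Y_{n+1}$, then $\delta^{-n}G^\delta(x)\to G_{Y_n}(x)\ne0$ as $\delta\to0$. The assertion follows. ∎

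**Lemma 2.3.** *If $G$ is monotone on the vertices of a weighted polygon, then $\langle G(v_k),L_k\rangle\le0$ for some $k$. Consequently, if $X$ is the vertex set of a $\beta$-cycle of $F$, then $\theta(F,X)\ge\pi/2-\beta$.*

*Proof.* Summation by parts gives

$$\sum_k\langle G(v_k),L_k\rangle=-\sum_k\omega_k\langle G(v_{k+1})-G(v_k),v_{k+1}-v_k\rangle\le0 .$$

The second assertion follows from the triangle inequality for angles. ∎

Our examples are checked by a well-known first-order condition (see [5]):

$$\xi\ne0,\quad\langle V(x),\xi\rangle=0\quad\Longrightarrow\quad\langle DV(x)\xi,\xi\rangle>0.\tag{2.2}$$

Suppose that (2.2) holds at all points of a segment $[x,y]$, $x\neq y$. Then $t\mapsto\langle V(x+t(y-x)),y-x\rangle$ has positive derivative at each of its zeros in $[0,1]$. Hence

$$\langle V(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle V(y),y-x\rangle>0.\tag{2.3}$$

**Lemma 2.4.** *Let $V:\mathbb R^d\setminus\{0\}\to\mathbb R^d$ be of class $C^\infty$ and satisfy (2.2) and $\langle V(x),x\rangle>0$ at every $x\ne0$. Then there is a positive function $a$ such that $F=aV$, extended by $F(0)=0$, is of class $C^\infty$, Lipschitz continuous and pseudomonotone on $\mathbb R^d$. Its only zero is $0$, and $DF(0)=0$.*

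*Proof.* Take a locally finite smooth partition of unity $(\phi_j)_{j\ge1}$ on $\mathbb R^d\setminus\{0\}$ with compact supports. Choose $\varepsilon_j>0$ with $\|\varepsilon_j\phi_jV\|_{C^j(\mathbb R^d)}\le2^{-j}$, and let $a=\sum_j\varepsilon_j\phi_j$. The series $F=\sum_j\varepsilon_j\phi_jV$ converges uniformly with all its derivatives. Thus $F$ is smooth, $DF$ is bounded and $DF(0)=0$.

Let $x\ne y$. If $0\notin[x,y]$, the pseudomonotone implication follows from (2.3). If $0\in[x,y]$, then either $y=0$ or $y-x$ is a positive multiple of $y$. In both cases $\langle F(y),y-x\rangle\ge0$. ∎

We can now describe the monotone mappings that will be used in the plane.

**Algorithm 2.1.** Let $\dim H=2$, let $F:C\to H$ be pseudomonotone, and let $Y\subseteq C$ be a finite set with at least two points and no zero of $F$.

*Initialization.* Place the origin at a point $p$ given by Lemma 2.1. For $y\in Y\setminus\{0\}$, put
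$$\tau(y)=\arg\big(F(y)/y\big)\in[-\pi/2,\pi/2].$$
Choose $y^*\in Y$ of largest modulus, and orient the plane so that $\tau(y^*)\ge0$.

*Step 1.* Form the sets
$$B=\{b\in Y\setminus\{0\}:\ \tau(b)<2\beta_0-\pi/2\},$$
$$\Gamma=\{0\}\cup\{e^{\mu t}b:\ b\in B,\ t\ge0\},\qquad K=\operatorname{conv}\Gamma .$$

*Step 2.* For $x\in H$, find $R(x)\in K$ such that
$$\langle e^{i\beta_0}(x-R(x)),z-R(x)\rangle\le0\quad\forall z\in K,\tag{2.4}$$
and set $G(x)=e^{i\beta_0}(x-R(x))$.

The sets $\Gamma$ and $K$ are compact. The point $R(x)$ exists because a variational inequality with a continuous mapping on a nonempty compact convex subset of $\mathbb R^d$ is solvable [11, Chapter I]. In the terminology of [3], $G$ is the parallel sum of a rotation and the normal cone operator of $K$.

## 3. Main results

We first prove the planar upper bound, then its sharpness, and then the lower bound in dimension three.

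**Lemma 3.1.** *The mapping $G$ of Algorithm 2.1 is monotone, $G(y^*)\ne0$, and $\angle(F(y),G(y))\le\theta_0$ for every $y\in Y$ with $G(y)\ne0$.*

*Proof.* By (2.4), $\langle G(x)-G(x'),R(x)-R(x')\rangle\ge0$. Since $x=R(x)+e^{-i\beta_0}G(x)$, we get

$$\langle G(x)-G(x'),x-x'\rangle\ge\cos\beta_0\,|G(x)-G(x')|^2\ge0 .$$

If $x\in K$, then (2.4) with $z=x$ gives $R(x)=x$. Thus $G$ vanishes exactly on $K$.

The set $K$ lies in the disc of radius $|y^*|$ about $0$, and $y^*$ is an extreme point of that disc. So $y^*\in K$ would imply $y^*\in\Gamma$. Since $|e^{\mu t}|<1$ for $t>0$, this would force $y^*\in B$, contrary to $\tau(y^*)\ge0$. Hence $G(y^*)\ne0$.

Now fix $y\in Y\setminus K$ and write $R=R(y)$. The construction commutes with rotations, so we may assume that $G(y)=s$ is a positive real number. Then

$$y=R+se^{-i\beta_0},\qquad \operatorname{Re}R=\max_{z\in K}\operatorname{Re}z\ge0 .$$

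Consider the real linear functional

$$\ell(z)=-\operatorname{Re}(\mu z)=\operatorname{Im}z+\tan\beta_0\operatorname{Re}z .$$

For $t\ge0$ we have $e^{\mu t}K\subseteq K$, so $\operatorname{Re}(e^{\mu t}R)\le\operatorname{Re}R$. Differentiation at $t=0$ yields $\ell(R)\ge0$. Moreover, $\ell(y)=\ell(R)$ and $\operatorname{Re}y>0$. Therefore $\arg y\in[-\beta_0,\pi/2)$.

The number $\alpha=\arg y+\tau(y)$ is an argument of $F(y)$. Since $y\notin B$,

$$-\theta_0\le\alpha<\pi.\tag{3.1}$$

It remains to show that $\alpha\le\theta_0$. If $\ell(R)=0$, then $\arg y=-\beta_0$, and this follows from $\tau(y)\le\pi/2$.

Suppose that $\ell(R)>0$. The point $R$ is a convex combination of points of $\Gamma$ with real part $\operatorname{Re}R$. One of them, say $b$, has $\operatorname{Im}b\ge\operatorname{Im}R$, and hence $\ell(b)>0$. In particular $b\ne0$. If $b=e^{\mu t}b'$ with $b'\in B$ and $t>0$, then the real part would have an interior maximum along this spiral at $b$, giving $\ell(b)=0$. Thus $b\in B$, and $\varphi:=\arg b\in(-\beta_0,\pi/2]$.

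We claim that

$$\varphi\le\pi/2-2\beta_0.\tag{3.2}$$

Otherwise $t=2\pi-\beta_0-\varphi$ lies in $(0,t_*)$, and (2.1) gives

$$\operatorname{Re}(e^{\mu t}b)=|b|e^{-t\tan\beta_0}\cos\beta_0>|b|\sin2\beta_0>|b|\cos\varphi=\operatorname{Re}R .$$

This contradicts $e^{\mu t}b\in K$ and proves (3.2).

By (3.2) and the definition of $B$, the argument $\varphi+\tau(b)$ of $F(b)$ lies in $(-\pi/2-\beta_0,0)$. So $F(b)$ has positive inner product with both $e^{-i\beta_0}$ and $-i$. Since

$$y-b=se^{-i\beta_0}-i(\operatorname{Im}b-\operatorname{Im}R),\tag{3.3}$$

we obtain $\langle F(b),y-b\rangle>0$. Pseudomonotonicity gives $\langle F(y),y-b\rangle\ge0$. In other words, $\cos(\alpha-\zeta)\ge0$, where $\zeta=\arg(y-b)\in(-\pi/2,-\beta_0]$ by (3.3). By (3.1), $\alpha-\zeta\in(-\pi/2,3\pi/2)$. Hence $\alpha\le\zeta+\pi/2\le\theta_0$. ∎

For sharpness we use a polygon that follows the spiral, returns to $1$ along the tangent at $t_*$, and then makes many short zigzags. The weights grow along the spiral, and the zigzags bring them back down. Zigzags across level sets are a classical source of nonconvexifiability (cf. [7, 10]). Here they lie on a closed loop, which makes the obstruction survive approximation.

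**Lemma 3.2.** *For every $\beta\in(\beta_0,2\beta_0)$ there is a $C^\infty$, Lipschitz continuous, pseudomonotone mapping $F:\mathbb R^2\to\mathbb R^2$ that vanishes exactly at $0$ and has a $\beta$-cycle.*

*Proof.* Fix $\gamma\in(\beta_0,\beta)$ and put $\nu=-ie^{2i\gamma}$. Note that $2\gamma<\pi/2$.

*Step 1: the spiral part.* For an integer $l\ge2$, let $t_j=jt_*/l$ and $q_j=e^{\mu t_j}$ for $0\le j\le l$, and let $q_{l+1}=1$. For $j<l$, the angle $\angle(q_{j+1}-q_j,iq_j)$ is independent of $j$ and tends to $\beta_0$ as $l\to\infty$. For $j=l$ it equals $\beta_0$, by (2.1). Fix $l$ so that all these angles are less than $\beta$. Put $\omega_0=1$ and choose $\omega_1,\dots,\omega_l$ successively so large that

$$\angle\big(\omega_j(q_{j+1}-q_j)-\omega_{j-1}(q_j-q_{j-1}),\,iq_j\big)<\beta,\qquad1\le j\le l.\tag{3.4}$$

We also have

$$\langle\nu,e^{\mu t}\rangle=e^{-t\tan\beta_0}\sin(2\gamma-t)<\sin2\gamma=\langle\nu,1\rangle,\qquad0<t\le t_*.\tag{3.5}$$

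This is clear for $t\le\pi+2\gamma$. On $[\pi+2\gamma,2\pi+2\gamma]$, the left side is largest at $t=3\pi/2+2\gamma-\beta_0>t_*$. Its value there is $e^{-t\tan\beta_0}\cos\beta_0<\sin2\beta_0<\sin2\gamma$, by (2.1).

*Step 2: the zigzag part.* For $j\in\mathbb Z$, let $e_j=e^{2i\beta_0}$ if $j$ is odd and $e_j=e^{2i(\gamma-\beta_0)}$ if $j$ is even. Both vectors have arguments in $(0,2\gamma)$, so they have positive inner products with $1$, $i$ and $\nu$. Furthermore,

$$e_1-e_0=2\sin(2\beta_0-\gamma)\,ie^{i\gamma},$$

and thus $\angle(e_1-e_0,i)=\angle(e_0-e_1,\nu)=\gamma$. Choose $\rho\in(0,1)$ close to $1$, and then a large odd integer $n$, such that

$$\begin{gathered}\angle(\rho e_1-e_0,i)<\beta,\qquad\angle(\rho e_0-e_1,\nu)<\beta,\\ \angle(q_1-1-\omega_l\rho^ne_0,\,i)<\beta.\end{gathered}\tag{3.6}$$

For $\delta>0$, define $w_0=1$ and $w_{j+1}=w_j+\delta e_j$. Consider the closed polygon $w_0,\dots,w_n,q_1,\dots,q_l$ with the following weights:

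- $\omega_l\rho^{j+1}/\delta$ on $[w_j,w_{j+1}]$, for $0\le j<n$;
- $1$ on $[w_n,q_1]$;
- $\omega_j$ on the edge leaving $q_j$, for $1\le j\le l$.

By (2.1), $w_0-q_l=e_{-1}$. So the force at $w_j$ is $\omega_l\rho^j(\rho e_j-e_{j-1})$ for $0\le j<n$. As $\delta\to0$, the forces at $w_n$ and $q_j$ tend to the corresponding vectors in (3.6) and (3.4).

All these inequalities are strict. Hence there is $\kappa>0$ such that, for all small $\delta$, the polygon is a $\beta$-cycle of every mapping whose values are nonzero and within angle $\kappa$ of

$$iq_j\ \text{ at } q_j,\qquad i\ \text{ at } w_j\ (j\text{ odd}),\qquad\nu\ \text{ at } w_j\ (j\text{ even}).\tag{3.7}$$

*Step 3: two multivalued potentials.* By (3.5), there is a disc that has $1$ on its boundary, with outer normal $\nu$, and has $0,q_1,\dots,q_l$ in its interior. Write its Minkowski functional as $g(re^{i\psi})=rh(\psi)$. The function $h$ is smooth, positive and $2\pi$-periodic, and $h+h''>0$ because a circle has positive curvature. Also, $g(1)=1$, $g(q_j)<1$ for $1\le j\le l$, and $\nabla g(1)$ is a positive multiple of $\nu$.

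On the universal cover of the punctured plane, with coordinates $r>0$ and $\psi\in\mathbb R$, set

$$u=\psi+\varepsilon\log r,\qquad v=\psi+\varepsilon^{-1}\log g,\qquad\varepsilon>0 .$$

Gradients and Hessians are taken in local Euclidean coordinates. Thus

$$\nabla u(z)=(\varepsilon+i)z/|z|^2,\qquad\nabla v(1)=i+\varepsilon^{-1}\nabla g(1).$$

Fix $\varepsilon$ so small that $\varepsilon\tan\beta_0<1$, that $\angle(\nabla u(z),iz)$ and $\angle(\nabla v(1),\nu)$ are less than $\kappa$, and that $h+h''+2\varepsilon h'+\varepsilon^2h>0$.

Both $e^{u/\varepsilon}$ and $e^{\varepsilon v}$ then have the form $rb(\psi)$ with $b>0$ and $b+b''>0$. In the polar frame $(\mathbf e_r,\mathbf e_\psi)$, such a function has gradient $b\,\mathbf e_r+b'\mathbf e_\psi$ and Hessian $r^{-1}(b+b'')\,\mathbf e_\psi\otimes\mathbf e_\psi$. Its gradient therefore satisfies (2.2). This property is preserved when the function is composed with a smooth real function of positive derivative. In particular, $\nabla u$ and $\nabla v$ satisfy (2.2).

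Lift $q_j$ with $\psi=t_j$ and lift $w_j$ with $\psi$ near $0$. Then $u(q_j)=(1-\varepsilon\tan\beta_0)t_j$ and $v(q_j)<t_j$ for $1\le j\le l$. Both $\nabla u(1)$ and $\nabla v(1)$ have positive inner products with $e_0$ and $e_1$. So we can fix $\delta$ small enough for Step 2 and such that each of the lists

$$u(w_0),\dots,u(w_n),u(q_1),\dots,u(q_l)\qquad\text{and}\qquad v(w_0),\dots,v(w_n),t_1,\dots,t_l$$

is strictly increasing and spans an interval of length less than $2\pi$. We also take $\delta$ so small that $\angle(\nabla u(w_j),i)<\kappa$ and $\angle(\nabla v(w_j),\nu)<\kappa$ for $0\le j\le n$.

For small $\eta>0$ there is then a smooth function $\sigma:\mathbb R\to\mathbb R$ with $\sigma'>0$, $\sigma(t+2\pi)=\sigma(t)+2\pi$ and

$$\sigma(u(w_j))=v(w_j)-(-1)^j\eta,\qquad\sigma(u(q_j))=t_j .$$

Put $\tilde u=\sigma\circ u$. We have $\tilde u>v$ at the vertices $q_j$ and at the odd vertices $w_j$, while $\tilde u<v$ at the even vertices $w_j$.

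*Step 4: the mapping.* Let $W$ be either $\tilde u$ or $v$. In the polar frame, $r\nabla W$ and $r^2\nabla^2W$ are continuous periodic functions of a single variable, namely $u$ or $\psi$. They therefore range over a compact set. By (2.2) and compactness, $\nabla^2W+k\nabla W\otimes\nabla W$ is positive definite everywhere for all large $k$. Equivalently, $e^{kW}$ has positive definite Hessian. Define

$$U=\frac1k\log\big(e^{k\tilde u}+e^{kv}\big),\qquad V=\nabla U .$$

Since $U(r,\psi+2\pi)=U(r,\psi)+2\pi$, the field $V$ is single-valued on the punctured plane. It satisfies (2.2) because $e^{kU}$ has positive definite Hessian. It is a convex combination of $\nabla\tilde u$ and $\nabla v$, whose inner products with $z$ are $\varepsilon\sigma'(u)$ and $\varepsilon^{-1}$. Hence $\langle V(z),z\rangle>0$.

As $k\to\infty$, the value of $V$ at each vertex tends to the gradient of the larger of $\tilde u$ and $v$. For large $k$ these values are within angle $\kappa$ of the directions (3.7), so the polygon is a $\beta$-cycle. Lemma 2.4 now gives $F$. ∎

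In three dimensions the zigzags can be made perpendicular to the plane of the loop, and the angle in the cycle can be arbitrarily small.

**Lemma 3.3.** *There is a $C^\infty$, Lipschitz continuous, pseudomonotone mapping $F:\mathbb R^3\to\mathbb R^3$ that vanishes exactly at $0$, satisfies $DF(0)=0$, and has a $\beta$-cycle in every neighbourhood of $0$ for every $\beta>0$.*

*Proof.* Write points as $(z,s)\in\mathbb C\times\mathbb R$, with $z=re^{i\psi}$. Choose a smooth function $\chi:\mathbb R^3\to[0,1]$, supported in $\{1/2\le r\le3/2,\ |s|\le1\}$, and a number $c\in(0,1/2)$ such that $\|\nabla\chi\|\le1/4$ and $\chi=2c$ on $\{r=1,\ |s|\le c\}$. A small multiple of a cutoff function will do. For an integer $m\ge2$, put

$$h_m=\chi\cos m\psi,\qquad\Phi_m(z,s)=\big((1+40mi)z,\ s-h_m(z,s)\big).$$

We check (2.2) for $\Phi_m$. Off the support of $\chi$, we have $\langle D\Phi_m\xi,\xi\rangle=\|\xi\|^2$. On the support, let $\xi$ be orthogonal to $\Phi_m$. In cylindrical components,

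$$r\xi_r+40mr\xi_\psi+(s-h_m)\xi_s=0 .$$

Since $r\ge1/2$ and $|s-h_m|\le2$, this gives $|\xi_\psi|\le\|\xi\|/(8m)$. Therefore

$$\langle D\Phi_m\xi,\xi\rangle=\|\xi\|^2-\xi_s\langle\nabla h_m,\xi\rangle\ge\|\xi\|^2-\|\xi\|\Big(\frac14\|\xi\|+2m|\xi_\psi|\Big)\ge\frac12\|\xi\|^2 .$$

Let $\Lambda_m(z,s)=(z,m^{3/2}s)$ and $F_m=\Lambda_m\circ\Phi_m\circ\Lambda_m$. As $\Lambda_m$ is symmetric and invertible, $F_m$ also satisfies (2.2) everywhere.

Consider the polygon with unit weights and vertices

$$v_k=\big(e^{i\pi k/m},\ (-1)^kc\,m^{-3/2}\big),\qquad k\in\mathbb Z/2m\mathbb Z .$$

Direct calculation gives

$$\begin{aligned}F_m(v_k)&=\big((1+40mi)e^{i\pi k/m},\ (-1)^{k+1}c\,m^{3/2}\big),\\ L_k&=\big(-2(1-\cos(\pi/m))e^{i\pi k/m},\ 4(-1)^{k+1}c\,m^{-3/2}\big).\end{aligned}$$

Both vectors make an angle $O(m^{-1/2})$ with $(0,(-1)^{k+1})$. So the polygon is a $\beta_m$-cycle of $F_m$ for some $\beta_m\to0$.

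It remains to combine these mappings. Outside the shell $\Sigma=\{1/2\le\|x\|\le2\}$, the mapping $F_m$ equals the linear mapping $A_m(z,s)=((1+40mi)z,m^3s)$, and $\langle A_m\xi,\xi\rangle\ge\|\xi\|^2$. Take a smooth, compactly supported $\phi:\mathbb R\to[0,1]$ with $\phi=1$ on $[-1,1]$. For $\varepsilon_m\in(0,1)$, define

$$V_m(x)=x+\phi(\varepsilon_m\log\|x\|)\big(F_m(x)-x\big),\qquad V_m(0)=0 .$$

Near $\Sigma$ we have $V_m=F_m$. Outside $\Sigma$, the derivative $DV_m$ differs from a convex combination of $I$ and $A_m$ by an operator of norm at most $\varepsilon_m\|\phi'\|_\infty\|A_m-I\|$. Choose $\varepsilon_m$ so that this is less than $1$. Then $V_m$ satisfies (2.2) on $\mathbb R^3$, and (2.3) applied to $[0,x]$ shows that $\langle V_m(x),x\rangle>0$ for $x\ne0$.

The support of $V_m-I$ lies in a compact spherical shell $\Sigma_m$ not containing $0$. Choose $r_m\downarrow0$ so fast that the shells $r_m\Sigma_m$ are pairwise disjoint and shrink to $0$. Put $V(x)=r_mV_m(x/r_m)$ on $r_m\Sigma_m$, and $V(x)=x$ elsewhere. This mapping satisfies the hypotheses of Lemma 2.4, and for each $m$ the polygon $(r_mv_k)$ is a $\beta_m$-cycle of it. Lemma 2.4 gives $F$. ∎

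**Theorem 3.1.** *Let $\Theta(H)$ be the supremum of $\theta(F)$ over all nonempty closed convex sets $C\subseteq H$ and all pseudomonotone mappings $F:C\to H$. Then*

$$\Theta(H)=\begin{cases}0&\text{if }\dim H=1,\\ \pi/2-\beta_0&\text{if }\dim H=2,\\ \pi/2&\text{if }\dim H\ge3.\end{cases}$$

*The supremum is unchanged if $C=H$ and $F$ is required to be of class $C^\infty$, to be Lipschitz continuous and to have a zero. If $\dim H\ge3$, it is attained by such a mapping. If $\dim H\ge2$, some such mapping is not a pointwise limit of mappings $a_kG_k$ with $a_k$ positive functions and $G_k$ monotone.*

*Proof.* Apply Lemma 2.2 with $G_Y(x)=x-p$, where $p$ is given by Lemma 2.1. This shows that $\Theta(H)\le\pi/2$. In dimension one all angles are $0$ or $\pi$, so $\Theta(H)=0$.

In dimension two, Lemmas 2.2 and 3.1 give $\Theta(H)\le\theta_0$. Lemmas 2.3 and 3.2 give the reverse inequality as $\beta\downarrow\beta_0$.

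If $\dim H\ge3$, identify $\mathbb R^3$ with a subspace of $H$ and take $F$ from Lemma 3.3. The mapping $F\circ\Pr_{\mathbb R^3}$ is smooth, Lipschitz continuous and pseudomonotone on $H$, and every cycle of $F$ is a cycle of it. By Lemma 2.3 its angle is $\pi/2$.

The last assertion follows from the observation after Definition 2.2. ∎

**Remark 3.1.** Large angles do not depend on the degeneracy of $F$ at its zero. On a closed ball containing the cycle of $F_m$, both (2.2) and the cycle inequalities persist under small $C^1$ perturbations of $F_m$. Hence, for every $\varepsilon>0$, the pseudomonotone mappings with angle greater than $\pi/2-\varepsilon$ on the ball $\{\|x\|\le2\}\subset\mathbb R^3$ contain a nonempty $C^1$-open set. In particular, they include polynomial mappings.

## 4. Applications

We return to the schemes (1.1) and (1.2), with $C=H$, $T=I$ and $f(x,y)=\langle F(x),y-x\rangle$. Let $F$ be $L$-Lipschitz continuous and let $\lambda\in(0,1/L)$, the range of step sizes in [2, Theorem 4.1]. The cut made by (1.2) at $x$ has outer normal

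$$D_\lambda(x)=F(x-\lambda F(x)).$$

Since $\|D_\lambda(x)-F(x)\|\le\lambda L\|F(x)\|$, we have

$$D_\lambda(x)\ne0\quad\text{and}\quad\angle(D_\lambda(x),F(x))\le\arcsin(\lambda L)\qquad\text{whenever }F(x)\ne0.\tag{4.1}$$

If $F$ is monotone, then for $r\in(0,1/L)$ the resolvent $S=(I+rF)^{-1}$ is nonexpansive and its fixed points are the zeros of $F$. At every other point, $x-S(x)=rF(S(x))$ is within angle $\arcsin(rL)$ of $F(x)$. So for monotone problems and small steps, the two schemes can make nearly parallel cuts. For pseudomonotone problems this can fail, however small the step.

**Theorem 4.1.** *Let $F$ be the mapping of Lemma 3.3, so that $\mathrm{Sol}(f,\mathbb R^3)=\{0\}$. For every $\lambda\in(0,1/L)$ and every nonexpansive $S:\mathbb R^3\to\mathbb R^3$ with $\mathrm{Fix}(S)=\{0\}$,*

$$\limsup_{x\to0}\angle\big(D_\lambda(x),\,x-S(x)\big)\ge\frac\pi2 .$$

*Proof.* The mapping $I-S$ is monotone and vanishes only at $0$. By Lemmas 2.3 and 3.3, the inequality holds with $F$ in place of $D_\lambda$. Since $\lambda\|F(x)\|\le\|x\|$, we have

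$$\|D_\lambda(x)-F(x)\|\le\lambda\|F(x)\|\sup_{\|y\|\le2\|x\|}\|DF(y)\| .$$

As $DF(0)=0$, it follows that $\angle(D_\lambda(x),F(x))\to0$ when $x\to0$. ∎

In the plane, the bound of Theorem 3.1 passes from finite sets to compact sets and can be realized by a nonexpansive mapping. We use Kirszbraun's theorem: a nonexpansive mapping from a subset of $H$ to $H$ has a nonexpansive extension to $H$ (see [3]).

**Theorem 4.2.** *Let $F:\mathbb R^2\to\mathbb R^2$ be continuous and pseudomonotone, let $E$ be a nonempty compact set containing no zero of $F$, and let $\varepsilon>0$. Then there is a nonexpansive $S:\mathbb R^2\to\mathbb R^2$ without fixed points in $E$ such that*

$$\angle\big(F(x),x-S(x)\big)\le\theta_0+\varepsilon\quad\forall x\in E.\tag{4.2}$$

*The constant $\theta_0$ in (4.2) cannot be lowered. If $F$ is $L$-Lipschitz continuous and $0<\lambda L<\sin\beta_0$, then $S$ can be chosen so that $\sup_{x\in E}\angle(D_\lambda(x),x-S(x))<\pi/2$.*

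*Proof.* We may assume that $\varepsilon<\beta_0$. Put $\eta=\varepsilon/4$. Choose $r>0$ such that $F(y)\ne0$ and $\angle(F(x),F(y))\le\eta$ whenever $x\in E$ and $\|x-y\|\le2r$. Let $X$ be a finite $(r\sin\eta)$-net in the closed $r$-neighbourhood of $E$.

By Theorem 3.1, there is a monotone $G:X\to\mathbb R^2\setminus\{0\}$ with $\angle(F,G)<\theta_0+\eta$ on $X$. After adding a small multiple of the identity, we may assume that $G$ is strictly monotone. Since $X$ is finite, $I-cG$ is then nonexpansive on $X$ for small $c>0$. Let $S$ be a nonexpansive extension of it. The mapping $\tilde G=I-S$ is monotone and equals $cG$ on $X$.

Fix $x\in E$ and a unit vector $\xi$ with $\angle(\xi,F(x))\le\beta_0-3\eta$. Choose $y\in X$ within distance $r\sin\eta$ of $x-r\xi$. Then $\angle(x-y,\xi)\le\eta$, and so

$$\angle(x-y,\tilde G(y))<\eta+(\beta_0-3\eta)+\eta+(\theta_0+\eta)=\frac\pi2 .$$

Hence $\langle\tilde G(x),x-y\rangle\ge\langle\tilde G(y),x-y\rangle>0$. Thus $\tilde G(x)\ne0$ and $\angle(\tilde G(x),\xi)<\pi/2+\eta$ for all such $\xi$.

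Taking $\xi$ along $F(x)$ shows that $\alpha:=\angle(\tilde G(x),F(x))<\pi/2+\eta$. Now turn $\xi$ through the angle $\beta_0-3\eta$ away from $\tilde G(x)$. This gives $\alpha+\beta_0-3\eta<\pi/2+\eta$, which proves (4.2).

Sharpness follows from Lemmas 2.3 and 3.2, with $E$ the vertex set of the cycle. The last assertion follows from (4.1) and (4.2) with $\varepsilon<\beta_0-\arcsin(\lambda L)$. ∎

Finally, passing from monotone mappings to general monotone bifunctions does not remove the obstruction. It can be detected by solving finitely many one-dimensional problems.

**Theorem 4.3.** *Let $F$ be a mapping from Lemma 3.2 and let $f(x,y)=\langle F(x),y-x\rangle$. There are finitely many nondegenerate segments $C_k=[v_k,v_k']\subset\mathbb R^2$ such that*

(a) *$\mathrm{Sol}(f,C_k)=\{v_k'\}$ for every $k$;*

(b) *if $g:\mathbb R^2\times\mathbb R^2\to\mathbb R$ is monotone, convex in its second variable and zero on the diagonal, then $v_k\in\mathrm{Sol}(g,C_k)$ for some $k$.*

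*Proof.* Let $(v_k)$ be the cycle of Lemma 3.2, so that $\langle F(v_k),L_k\rangle>0$ for all $k$. Put $v_k'=v_k-tL_k$, with $t>0$ so small that $\langle F(x),L_k\rangle>0$ for all $k$ and all $x\in C_k$. This gives (a).

Given $g$, choose a subgradient $G(x)$ of $g(x,\cdot)$ at $x$. Then $\langle G(x),y-x\rangle\le g(x,y)$ for all $x,y$, so $G$ is monotone. By Lemma 2.3, $\langle G(v_k),L_k\rangle\le0$ for some $k$. For this $k$ and every $y\in C_k$, we get $g(v_k,y)\ge\langle G(v_k),y-v_k\rangle\ge0$. ∎
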